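# The Endowment Bias Ratio as an Exponent of Coalitional Instability

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Hu (2020) splits the Shapley value into a marginal gain and a marginal loss, and calls their normalized difference the endowment bias ratio. We show that a bound $\alpha$ on this ratio in all subgames determines, in the worst case, how closely the core can be approached. For super-additive games with $n$ players, the best allocation violates the core inequalities by a factor of order $(\ln n)^{2\alpha/(1-\alpha)}$. The Shapley value and its bias-adjusted variants violate them by a factor of order $n^{\alpha/(1-\alpha)}$. The best factor attainable with polynomially many evaluations of the game has order $(n/\ln n)^{\alpha}$. We prove matching upper and lower bounds in each case, extend the last result to all larger evaluation budgets, and obtain the counterparts for sub-additive games. No assumption is made on the types of the players.

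`Keywords`: endowment bias; Shapley value; approximate core; cost of stability; query complexity

`JEL Codes`: C63, C71, D24

## 1. Introduction

Suppose a team must divide its joint output, or an analyst must divide a model's performance among its variables. Any group can compare its share with what it achieves alone. When members are complements, the concern is that some group receives too little. When they are substitutes, the concern is that some group is credited with too much. A division free of such objections lies in the core, which may be empty. We would like a simple statistic of the game that tells us how large the objections have to be.

The dichotomous valuation of Hu (2020) supplies a candidate. It separates what the members of a random coalition contribute, the marginal gain, from what the outsiders could add, the marginal loss. Under the prior that yields the Shapley value, Hu's Theorem 8 shows that the aggregate gain is at least the aggregate loss in every super-additive game. Hu treats the difference as a bias and designs values to remove it. We ask what its size says about the game. For example, if gain is at most twice loss in every subgame, is there a nearly stable division? Does the Shapley value find one?

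We give three answers. In the super-additive case of this example, some division always pays each coalition a fraction of order $1/\ln n$ of its worth. The Shapley value guarantees a fraction of order $n^{-1/2}$, and adjusting its bias does not help. The best guarantee from polynomially many evaluations has order $(\ln n/n)^{1/3}$, where $1/3$ is the bias ratio itself. All three orders are exact, and we determine them for every bias ratio.

The closest results concern games with no bound on the bias. For super-additive games, Bachrach et al. (2009, Theorem 3.5) prove that the core can be approximated within a factor $\sqrt n$, and that this is asymptotically tight. For monotone sub-additive games the tight order is $\ln n$ (Dobzinski, 2007; Bhawalkar and Roughgarden, 2011). Keeping the bias ratio away from $\pm1$ reduces the first factor to a power of $\ln n$, and the second to a power of $\ln n$ below one. Bangachev and Weinberg (2023) grade sub-additive games differently, by the cores of games played by a limited number of blocks. Wooders and Zame (1987) and Wooders (1994) connect values, cores, and markets in large games built from a fixed space of player types. We use no types and obtain exact finite rates. The core has also been studied from random samples (Balkanski et al., 2017) and as a tool for feature attribution (Delbianco and Tohmé, 2026).

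Our proofs borrow several standard techniques: the multilinear extension (Owen, 1972), randomized rounding (Raghavan and Thompson, 1987), exponential weights (Young, 1995; Chekuri et al., 2015), and the hiding of a random set from value queries (e.g., Mirrokni et al., 2008).

Section 2 reads the bias ratio as a bound on returns to scale. Section 3 studies the most stable allocation and the Shapley value. Section 4 treats limited evaluation budgets, and Section 5 concludes. All proofs are in the Appendix.

## 2. Endowment Bias in Subgames

Let $\mathbb N=\{1,\dots,n\}$ with $n\ge2$. A game $v$ is a monotone set function with $v(\emptyset)=0$ and $v(\mathbb N)>0$. It is super-additive if $v(T\cup T')\ge v(T)+v(T')$ for all disjoint $T,T'$, and sub-additive if the reverse inequality holds. The subgame on $T$ is $v_T(Z)=v(T\cap Z)$.

Let $T_p$ be the random set that keeps each member of $T$ independently with probability $p$. For $z\in[0,1]^n$, let $f(z)$ be the expected worth of a coalition containing each $i$ independently with probability $z_i$. Thus $f(p1_T)=\mathbb E\,v(T_p)$.

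The letters $c$ and $C$ denote positive constants that depend only on the parameter $\alpha$ below and may change between occurrences. We write $X\asymp Y$ when $cY\le X\le CY$.

### 2.1 *Bias and Returns to Scale*

Hu's marginal gain and marginal loss are
$$
\gamma_i[v]=\mathbb E[v(\mathbf S)-v(\mathbf S\setminus\{i\})],\qquad
\lambda_i[v]=\mathbb E[v(\mathbf S\cup\{i\})-v(\mathbf S)].
$$
We use the prior $\mu[0;\mathrm{SV}]$, under which $\mathbf S=\mathbb N_p$ with $p$ uniform on $[0,1]$. Then $\gamma[v]+\lambda[v]$ is the Shapley value $\Psi[v]$, and $\sum_i\lambda_i[v]=\mathbb E\,v(\mathbf S)$ (Hu, 2020, Corollary 1 and Theorem 4). The aggregate loss and gain of $v_T$ are therefore
$$
\Lambda(T)=\int_0^1 f(p1_T)\,dp,\qquad \Gamma(T)=v(T)-\Lambda(T).
$$
The *endowment bias ratio* of $v_T$ is $(\Gamma(T)-\Lambda(T))/v(T)$.

Since $\mathbf S$ and its complement have the same law,
$$
\Gamma(T)-\Lambda(T)=\mathbb E\big[v(T)-v(T\cap\mathbf S)-v(T\setminus\mathbf S)\big].
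$$
The ratio thus lies in $[0,1]$ for super-additive games and in $[-1,0]$ for sub-additive games. In either case it vanishes on all subgames only if $v$ is additive. Define the class $\mathscr G(n,\alpha)$ as follows:

- for $0<\alpha<1$, the super-additive games with $\Gamma(T)-\Lambda(T)\le\alpha v(T)$ for all $T$;
- for $-1<\alpha<0$, the sub-additive games with $\Gamma(T)-\Lambda(T)\ge\alpha v(T)$ for all $T$.

Throughout, $0<|\alpha|<1$ and
$$
r=\frac{1+\alpha}{1-\alpha},\qquad \beta=\frac{|r-1|}{2}=\frac{|\alpha|}{1-\alpha}.
$$
The two conditions read $\Gamma\le r\Lambda$ and $\Gamma\ge r\Lambda$. By Jensen's inequality, the $r$-th power of an additive game belongs to $\mathscr G(n,\alpha)$. The next lemma shows that $r$ bounds the returns to scale of every game in the class.

**Lemma 1.** *Let $v\in\mathscr G(n,\alpha)$, $T\subseteq\mathbb N$, and $s\in[0,1]$. Let $z,z',z+z'\in[0,1]^n$. If $\alpha>0$, then*
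$$
f(z+z')\ge f(z)+f(z'),\qquad f(s1_T)\ge(1-\alpha)s^r v(T). \tag{1}
$$
*If $\alpha<0$, both inequalities are reversed.*

*Proof*: Appendix SA-1.

### 2.2 *The Blocking Factor*

An *allocation* is a vector $x\ge0$ with $x(\mathbb N)=v(\mathbb N)$, where $x(T)=\sum_{i\in T}x_i$. Its *blocking factor* $B(x;v)$ is the least $B\in[1,\infty]$ such that, for all $T$,
$$
v(T)\le B\,x(T)\quad(\alpha>0),\qquad\qquad x(T)\le B\,v(T)\quad(\alpha<0).
$$
The factor is $1$ exactly on the core of the profit game or of the cost game, respectively.

## 3. Stability of Fair Divisions

### 3.1 *The Most Stable Allocation*

Let
$$
B^*(n,\alpha)=\sup_{v\in\mathscr G(n,\alpha)}\ \min_x B(x;v).
$$

**Theorem 1.** $B^*(n,\alpha)\asymp(\ln n)^{2\beta}$.

*Proof*: Appendix SA-2.

The exponent $2\beta=|r-1|$ is the permitted bias measured in units of the marginal loss. As $\alpha\to-1$ it tends to $1$, the exponent for all sub-additive games. As $\alpha\to1$ it diverges, in keeping with the factor $\sqrt n$ for all super-additive games.

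The same proof tells us how small the bias must be to guarantee an asymptotically exact core allocation.

**Corollary 1.** *If $\alpha_n\ne0$ and $\alpha_n\ln\ln n\to t\in\mathbb R$, then $B^*(n,\alpha_n)\to e^{2|t|}$.*

*Proof*: Appendix SA-3.

### 3.2 *The Shapley Value and Its Unbiased Variants*

Hu's binomial D-value is
$$
\psi_i(p)=\mathbb E[v(\mathbb N_p\cup\{i\})-v(\mathbb N_p\setminus\{i\})].
$$
Call an allocation *compound* if it is proportional to $\int_0^1\omega(p)\psi(p)\,dp$ for a measurable weight with $p(1-p)\le\omega(p)\le2$.

The weights $1$, $p$, $1-p$, and $4p(1-p)$ give $\Psi$, $\gamma$, $\lambda$, and Hu's unbiased Shapley value. Hu's unbiased D-value has weight $(1-\alpha_0)p+(1+\alpha_0)(1-p)$, where $\alpha_0$ is the bias ratio of $v$. All five are therefore compound once rescaled to sum to $v(\mathbb N)$.

These values mostly sample coalitions that contain nearly equal proportions of a given large group and of its complement. The next two lemmas build games in which such coalitions misrepresent the group.

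**Lemma 2.** *Let $\alpha>0$ and $\theta\ge0$. Let $a,b$ be nonnegative additive set functions with $b(\mathbb N)=1$ and $\theta a\le b$. Put $\varphi(z)=\operatorname{sgn}(z)(|z|^r-\theta|z|)_+$. For suitable constants $C_1,C_2>0$ depending only on $\alpha$,*
$$
v=C_1b+C_2b^r+\varphi(\min\{a,\,2a-2b\}) \tag{2}
$$
*belongs to $\mathscr G(n,\alpha)$ and satisfies $a^r+cb\le v\le a^r+Cb$.*

*Proof*: Appendix SA-4.

**Lemma 3.** *Let $\alpha<0$, $h>0$, $n=2m$, and $|A|=m$. Put $a=|T\cap A|$, $b=|T\setminus A|$, and $u(t)=h[(1+t/h)^r-1]$. Let $[z]_h$ be $z$ truncated to $[-h,h]$. For a suitable constant $C_3>0$ depending only on $\alpha$,*
$$
v(T)=2b+[a-b]_h+C_3u(|T|) \tag{3}
$$
*belongs to $\mathscr G(n,\alpha)$ and satisfies $v(A)\le C(h/n)^{2\beta}v(\mathbb N)$.*

*Proof*: Appendix SA-5.

**Theorem 2.** *Let $x$ be a compound allocation of $v\in\mathscr G(n,\alpha)$. For every nonempty $A$,*
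$$
v(A)\le C|A|^\beta x(A)\quad(\alpha>0),\qquad\qquad x(A)\le C|A|^\beta v(A)\quad(\alpha<0).
$$
*Conversely, there is a game in $\mathscr G(n,\alpha)$ in which every compound allocation has $B(x;v)\ge cn^\beta$.*

*Proof*: Appendix SA-6.

Thus the Shapley value can be polynomially unstable although a polylogarithmically stable allocation exists. Reweighting gain against loss leaves the exponent unchanged.

## 4. Estimation

The allocation in Theorem 1 solves a linear program involving all $2^n$ values of $v$. In applications, each value may require fitting a model. We now count these evaluations. Put
$$
\nu=\begin{cases}\alpha,&\alpha>0,\\ \beta,&\alpha<0.\end{cases}
$$

### 4.1 *Sequential Implementation*

When $\alpha>0$, the Shapley value protects small coalitions and the equal split protects large ones. Their average is one of the egalitarian Shapley values of Joosten (1996).

**Corollary 2.** *Let $v\in\mathscr G(n,\alpha)$. Put $x_i=\frac12(\Psi_i[v]+v(\mathbb N)/n)$ if $\alpha>0$, and $x=\Psi[v]$ if $\alpha<0$. Then $B(x;v)\le Cn^\nu$. This remains true with probability at least $2/3$ when $\Psi[v]$ is replaced by the average marginal vector of $\lceil Cn\ln n\rceil$ independent random orderings.*

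*Proof*: Appendix SA-7.

We can do better by letting the inclusion probabilities differ across players. Write $V=v(\mathbb N)$. Fix $p_0\in(0,1/4]$, depending only on $\alpha$, with $(1-\alpha)p_0^r\le1/4$. Choose an integer $J\ge2\ln n+2$ and put $h=1/(2J)$.

**Algorithm 1.** Start with counters $y_i=0$.

1. Set $z_i=p_0+hy_i$. Define weights $w_i$, their sum $W$, and a provisional allocation $x$ as follows.
   - If $\alpha>0$, let $w_i=e^{y_i}$ and $x_i=\frac V2(w_i/W+1/n)$. A nonempty set $A$ is *admissible* if $|A|\le nh^{2\beta}$.
   - If $\alpha<0$, let $w_i=e^{-y_i}$ when $y_i<J$ and $w_i=0$ otherwise. Let $x_i=Vw_i/W$ and $U=\{i:x_i\ge V/(2n)\}$. A nonempty set $A$ is *admissible* if $A\subseteq U$.
2. For every admissible $A$, estimate $\Delta(A)=f(z+h1_A)-f(z)$ to within $hV/(100n)$. Call the estimate $\hat\Delta(A)$.
3. Look for an admissible $A$ with $\hat\Delta(A)\ge17h\,x(A)$ if $\alpha>0$, or with $\hat\Delta(A)\le h\,x(A)/25$ if $\alpha<0$. If there is one, add $1$ to its members' counters and return to Step 1.
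4. If $\alpha>0$, output $x$. If $\alpha<0$, output the restriction of $x$ to $U$, rescaled to sum to $V$.

A single sample of coalitions, reweighted by likelihood ratios, serves all sets $A$ in Step 2. A longer step $h$ gives a more stable output but needs a larger sample.

### 4.2 *The Optimal Trade-off*

Consider adaptive randomized algorithms that evaluate $v$ at most $Q$ times and output an allocation. Let $B_Q(n,\alpha)$ be the infimum of the numbers $B$ for which some such algorithm achieves $B(x;v)\le B$ with probability at least $2/3$ on every $v\in\mathscr G(n,\alpha)$.

**Theorem 3.** *For all $Q\ge n^7$,*
$$
B_Q(n,\alpha)\asymp\Big(\frac{n}{\ln Q}\Big)^{\nu}+(\ln n)^{2\beta}.
$$

*Proof*: Appendix SA-8.

In particular, the simple rule of Corollary 2 is within a factor $C(\ln n)^\nu$ of the best rule with a fixed polynomial budget, where $C$ now also depends on the degree. Table 1 collects the results.

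**Table 1: Exact Orders of the Worst-case Blocking Factor**

| | Best allocation | Best with $n^d$ evaluations, fixed $d\ge7$ | Shapley value |
|---|---|---|---|
| $\alpha>0$ | $(\ln n)^{2\beta}$ | $(n/\ln n)^{\alpha}$ | $n^\beta$ |
| $\alpha<0$ | $(\ln n)^{2\beta}$ | $(n/\ln n)^{\beta}$ | $n^\beta$ |
| $\alpha=1/3$ | $\ln n$ | $(n/\ln n)^{1/3}$ | $n^{1/2}$ |
| $\alpha=-1/3$ | $(\ln n)^{1/2}$ | $(n/\ln n)^{1/4}$ | $n^{1/4}$ |

## 5. Conclusions

The endowment bias ratio was introduced to correct a valuation. It also describes the game: a bound on it in all subgames limits returns to scale. That limit fixes the worst-case instability of the best allocation, of the Shapley value, and of the best allocation obtainable from a given number of evaluations.

Two extensions remain open. First, Algorithm 1 economizes on evaluations, but Step 3 searches exponentially many sets. We do not know whether its logarithmic improvement over Corollary 2 can be had in polynomial time. Secondly, the $R^2$ of a regression with correlated covariates need not be super-additive or sub-additive, so our theorems do not cover every variable selection game. The upper bounds use only monotonicity, super- or sub-additivity, and (1), which suggests looking for approximate versions of these properties.

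## Supplementary Appendix

For a set function $g$, put
$$
\mathcal Dg(T)=g(T)-(1+r)\int_0^1\mathbb E\,g(T_p)\,dp.
$$
The bias condition in $\mathscr G(n,\alpha)$ is $\mathcal Dv\le0$ for $\alpha>0$, and $\mathcal Dv\ge0$ for $\alpha<0$. The operator $\mathcal D$ is linear, and $\mathcal Dg=\frac{1-r}2g$ for additive $g$.

Adding players who never contribute preserves the class. Paying them cannot help when $\alpha>0$, and makes the blocking factor infinite when $\alpha<0$. Lower-bound examples may therefore use fewer than $n$ players. Since $B\ge1$, small $n$ can be ignored in lower bounds.

### SA-1. Proof of Lemma 1

Independently place each $i$ in a first set with probability $z_i$, in a second set with probability $z_i'$, and otherwise in neither. Super-additivity applied to these disjoint sets gives the first inequality.

Let $F(s)=f(s1_T)$ and $G(s)=\int_0^sF$. For $s>0$, the expectation of $\mathcal Dv(T_s)\le0$ gives
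$$
G'(s)=F(s)\le(1+r)\int_0^1F(ps)\,dp=(1+r)G(s)/s.
$$
So $G(s)/s^{1+r}$ is nonincreasing, and
$$
G(s)\ge s^{1+r}G(1)\ge s^{1+r}v(T)/(1+r).
$$
Integrating $F(t)+F(s-t)\le F(s)$ over $t\in[0,s]$ gives $sF(s)\ge2G(s)$. As $2/(1+r)=1-\alpha$, the second inequality follows. For $\alpha<0$ every inequality reverses. ∎

### SA-2. Proof of Theorem 1

**Part I: upper bound, $\alpha>0$.** By linear programming duality, $\min_xB(x;v)=V^*/v(\mathbb N)$, where
$$
V^*=\max\Big\{\sum_{T\neq\emptyset}t_Tv(T):\ t\ge0,\ \sum_{T\ni i}t_T\le1\text{ for all }i\Big\}.
$$
Fix an optimal $t$ and $\delta\in(0,1)$, and put $H=(\ln n+r)/\delta^2$. Take independent Poisson variables $Z_T$ with means $Ht_T$. Let $L_i=\sum_{T\ni i}Z_T$ and $L=\max\{1,L_1,\dots,L_n\}$. Monotonicity and Lemma 1 give
$$
v(\mathbb N)\ge\sum_TZ_Tf(1_T/L)\ge(1-\alpha)L^{-r}\sum_TZ_Tv(T).
$$
Hence $(1-\alpha)HV^*\le v(\mathbb N)\,\mathbb EL^r$.

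Since $\mathbb Ee^{\delta L_i}\le e^{H\delta(1+\delta)}$, a union bound gives, for $s\ge0$,
$$
\Pr\{L>(1+\delta)H+(\ln n+s)/\delta\}\le e^{-s}.
$$
A standard exponential variable has $L^r$-norm at most $r$, so $(\mathbb EL^r)^{1/r}\le(1+2\delta)H$. Therefore
$$
B^*(n,\alpha)\le\frac{(1+2\delta)^r}{1-\alpha}\Big(\frac{\ln n+r}{\delta^2}\Big)^{2\beta}. \tag{A.1}
$$

**Part II: upper bound, $\alpha<0$.** Now $\min_xB(x;v)=v(\mathbb N)/V_*$, where $V_*$ minimizes the same objective subject to $t\ge0$ and $\sum_{T\ni i}t_T\ge1$. Define $Z_T$ and $L_i$ from an optimal $t$, using $H=2\delta^{-2}\ln(n/\delta)$, and let $L=\min_iL_i$.

If $L\ge1$, then $\sum_TZ_T1_T/L\ge1_{\mathbb N}$. Monotonicity and Lemma 1 give
$$
L^rv(\mathbb N)\le(1-\alpha)\sum_TZ_Tv(T),
$$
and this is trivial if $L=0$. The Poisson lower-tail bound gives $\Pr\{L<(1-\delta)H\}\le ne^{-\delta^2H/2}=\delta$. Thus $\mathbb EL^r\ge(1-\delta)^2H^r$, and
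$$
B^*(n,\alpha)\le\frac{1-\alpha}{(1-\delta)^2}\Big(\frac{2\ln(n/\delta)}{\delta^2}\Big)^{2\beta}. \tag{A.2}
$$
Taking $\delta=1/2$ proves both upper bounds.

**Part III: setup for the lower bounds.** Take $K$ nonempty subsets of $\{1,\dots,M\}$ that cover it and have size at most $k$. Call them types, and create $R$ players of each type. Let $q_\tau(T)$ be the number of type-$\tau$ players in $T$, divided by $R$. Summing the variances of the coordinates gives
$$
\mathbb E\|q(T_p)-p\,q(T)\|_\infty\le\sqrt{|T|}/(2R). \tag{A.3}
$$
Let $T^j$ be the set of players whose type contains $j$.

**Part IV: lower bound, $\alpha>0$.** Define
$$
\Phi(q)=\max\Big\{\sum_{j=1}^Mt_j^r:\ t\ge0,\ \sum_{j\in\tau}t_j\le q_\tau\text{ for all }\tau\Big\},\qquad
v(T)=\Phi(q(T))+\frac{|T|}{KR}.
$$
The function $\Phi$ is super-additive, homogeneous of degree $r$, and at most $M\|q\|_\infty^r$. If $t$ is feasible for $q$, then $\big((t_j-\|q-q'\|_\infty)_+\big)_j$ is feasible for $q'$. So $\Phi$ is $Mr$-Lipschitz on $[0,1]^K$ in the supremum norm.

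Put $s=|T|/R$ and $\eta=(r-1)/(2KM)$. By these properties and (A.3),
$$
\mathcal Dv(T)\le M\min\big\{s^r,\ r(1+r)\sqrt{s/R}\big\}-M\eta s.
$$
The right side is nonpositive if $s\le\eta^{1/(r-1)}$. It is nonpositive for larger $s$ too when we take
$$
R=\big\lceil r^2(1+r)^2\eta^{-2-1/(r-1)}\big\rceil. \tag{A.4}
$$
Thus $v\in\mathscr G(KR,\alpha)$. Each $v(T^j)\ge1$, and each player lies in at most $k$ of the sets $T^j$. So every allocation satisfies
$$
B(x;v)\ge\frac{M}{k(\Phi(\mathbf 1)+1)}. \tag{A.5}
$$

It remains to choose the types. Let $k$ be a power of two, $d=\lceil r\rceil+1$, and $M=k^d$. For each $\ell\in\{1,2,4,\dots,k\}$, split $\{1,\dots,M\}$ into $\ell^{d-1}$ equal blocks, and make every $\ell$-subset of a block a type. The number of types of size $\ell$ is at most
$$
\ell^{d-1}\big(e(k/\ell)^d\big)^\ell\le Me^{(d+1)k}.
$$
Hence $KR\le e^{Ck}$.

Let $t$ be feasible for $q=\mathbf 1$. Among its $\ell^d$ largest coordinates, some $\ell$ lie in one block. So its $\ell^d$-th largest coordinate is at most $1/\ell$. It follows that its $j$-th largest coordinate is at most $2j^{-1/d}$ for every $j$. Therefore
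$$
\Phi(\mathbf 1)\le2^r\sum_{j\le M}j^{-r/d}\le2^rd\,Mk^{-r}.
$$
As $Mk^{-r}\ge1$, (A.5) gives $B(x;v)\ge ck^{r-1}$. Choose $k\asymp\ln n$ with $KR\le n$.

**Part V: lower bound, $\alpha<0$.** Let the types be all $k$-subsets, as in the classical integrality-gap example for set cover. Put $\phi(t)=\min\{k^{1-r}t,t^r\}$ and $\sigma=(1+r)/2$. For $\varepsilon\in(0,1]$ define
$$
\Phi(q)=\min\Big\{\sum_j\phi(t_j):\ t\ge0,\ \sum_{j\in\tau}t_j\ge q_\tau\text{ for all }\tau\Big\},\qquad
v(T)=\Phi(q(T))+\varepsilon\Big(\frac{|T|}{KR}\Big)^\sigma.
$$
This game is monotone and sub-additive, and $\Phi(pq)\le p^r\Phi(q)$ for $p\le1$. The function $\phi$ is $k$-Lipschitz. Adding $\|q-q'\|_\infty/k$ to each $t_j$ therefore shows that $\Phi$ is $M$-Lipschitz. By (A.3) and Jensen's inequality,
$$
\mathcal Dv(T)\ge-\frac{M\sqrt{|T|}}R+\frac{\varepsilon(1-r)}4\Big(\frac{|T|}{KR}\Big)^\sigma.
$$
Since $1/2<\sigma<1$, this is nonnegative when we take
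$$
R=\Big\lceil\Big(\frac{4KM}{\varepsilon(1-r)}\Big)^{2/(1-r)}\Big\rceil. \tag{A.6}
$$

A vector feasible for $q=\mathbf 1$ has fewer than $k$ coordinates below $1/k$. So $v(\mathbb N)\ge(M-k)k^{-r}$. Each $v(T^j)\le1+\varepsilon$, and each player lies in exactly $k$ of these sets. Hence every allocation satisfies
$$
B(x;v)\ge\frac{1-k/M}{1+\varepsilon}\,k^{1-r}. \tag{A.7}
$$
Take $M=2k$ and $\varepsilon=1$. Then $KR\le e^{Ck}$, so we may again choose $k\asymp\ln n$. ∎

### SA-3. Proof of Corollary 1

In (A.1) and (A.2), let $n\to\infty$ and then $\delta\to0$. This bounds the upper limit by $e^{2|t|}$ and settles the case $t=0$.

For $t\ne0$, take $k=\lfloor\ln n/(\ln\ln n)^3\rfloor$, $M=k^2$, $\varepsilon=1/k$, and all $k$-subsets as types. Here $1/|r-1|=O(\ln\ln n)$. So (A.4) and (A.6) give
$$
\ln(KR)=O(k\ln k\,\ln\ln n)=o(\ln n),
$$
and the examples fit into $n$ players.

Suppose $1<r\le2$. Let $\xi$ be a feasible vector in Part IV for $q=\mathbf 1$, and let $s\le1/k$ be its $k$-th largest coordinate. Then $\sum_j(\xi_j-s)_+\le1-ks$, so
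$$
\|\xi\|_r\le sM^{1/r}+1-ks\le M^{1/r}/k.
$$
Thus $\Phi(\mathbf 1)\le Mk^{-r}$. Both (A.5) and (A.7) now give $B^*\ge(1-o(1))k^{2\beta}$, which tends to $e^{2|t|}$. ∎

### SA-4. Proof of Lemma 2

The function $\varphi$ is odd, nondecreasing, and convex on $[0,\infty)$. Write the last term of (2) as
$$
Z(a,b)=\min\{\varphi(a),\varphi(2a-2b)\}.
$$
On an interval of length $a'$ lying on one side of zero, $\varphi$ increases by at least $\varphi(a')$. Every interval of length $2a'$ contains such an interval. Hence, for nonnegative arguments,
$$
Z(a+a',b)\ge Z(a,b)+\varphi(a')\ge Z(a,b)+Z(a',b'). \tag{A.8}
$$
Next, for $0\le b_1\le b$,
$$
Z(a,b_1)-Z(a,b)\le2^rr\,b^{r-1}(b-b_1). \tag{A.9}
$$
Indeed, the left side vanishes if $a\ge2b$. Otherwise $\min\{a,2a-2b_1\}$ and $\min\{a,2a-2b\}$ lie in $[-2b,2b]$ and differ by at most $2(b-b_1)$. On that interval $\varphi$ is $r(2b)^{r-1}$-Lipschitz.

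Take disjoint coalitions with data $(a_1,b_1)$ and $(a_2,b_2)$, where $b_2\le b_1$, and put $b=b_1+b_2$. By (A.8) and (A.9),
$$
Z(a_1+a_2,b)\ge Z(a_1,b_1)+Z(a_2,b_2)-2^rr\,b^{r-1}b_2.
$$
Also $b^r-b_1^r-b_2^r\ge(1-2^{1-r})b^{r-1}b_2$. So $C_2=2^rr/(1-2^{1-r})$ makes $v$ super-additive.

If $a\ge2b$, then $|Z-a^r|\le\theta a\le b$. Otherwise $|Z-a^r|\le2(2b)^r\le2^{r+1}b$. With $E=C_2+2^{r+1}$, it follows that
$$
a^r+(C_1-E)b\le v\le a^r+(C_1+E)b.
$$
Take $C_1=E(r+3)/(r-1)>E$. Then $v$ is nonnegative, and hence monotone. By Jensen's inequality,
$$
(1+r)\Lambda\ge a^r+\tfrac{1+r}2(C_1-E)b=a^r+(C_1+E)b\ge v.\qquad∎
$$

### SA-5. Proof of Lemma 3

Monotonicity is immediate. Take disjoint coalitions of sizes $t_2\le t_1$. The term $[a-b]_h$ is additive on this pair if $t_1\le h/2$. Otherwise it deviates from additivity by at most $3\min\{t_2,h\}$. In the latter case, because $u'$ is decreasing and convex,
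$$
u(t_1)+u(t_2)-u(t_1+t_2)=\int_0^{t_2}[u'(s)-u'(s+t_1)]\,ds\ge[u'(h)-u'(3h/2)]\min\{t_2,h\}.
$$
The last bracket is positive and independent of $h$. So $v$ is sub-additive for large $C_3$.

Let $t=|T|>0$ and $s=t/h$. Jensen's inequality gives
$$
\mathcal D[u(|\cdot|)](T)\ge u(t)-(1+r)\int_0^1u(pt)\,dp=h\Big[r-\frac{(1+s)^r-1}s\Big].
$$
The bracket is positive, increasing in $s$, and asymptotic to $r(1-r)s/2$ as $s\to0$. So the right side is at least $c\min\{t,h\}$. The truncated term contributes at least $-3\min\{t,h\}$ to $\mathcal Dv(T)$, and $2b$ contributes a nonnegative amount. Thus $\mathcal Dv\ge0$ for large $C_3$.

Finally, $v(\mathbb N)\ge n$ and $v(A)=\min\{m,h\}+C_3u(m)\le(1+C_3)h^{1-r}m^r$. ∎

### SA-6. Proof of Theorem 2

**Part I: normalization.** Let $F(p)=f(p1_{\mathbb N})$. Then $\sum_i\psi_i(p)=F'(p)\ge0$, so the total before rescaling is $\int\omega F'\le2v(\mathbb N)$.

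If $\alpha<0$, Lemma 1 and the choice of $p_0$ in Section 4.1 give
$$
F(1/2)\ge v(\mathbb N)/2,\qquad F(p_0)\le v(\mathbb N)/4. \tag{A.10}
$$
Integrating over $[p_0,1/2]$ shows that in this case also $\int\omega F'\ge c\,v(\mathbb N)$.

**Part II: upper bounds.** Let $m=|A|$ and $k=\lceil\sqrt m\rceil$. Let $A^{(j)}$ be a uniform $j$-subset of $A$. With independent sampling outside $A$, put
$$
\bar v(j)=\mathbb E\,v(A^{(j)}),\qquad g_p(j)=\mathbb E\,v\big(A^{(j)}\cup(\mathbb N\setminus A)_p\big).
$$
Both functions are nondecreasing. If $\pi_p$ is the $\mathrm{Bin}(m-1,p)$ mass function, then
$$
\psi_A(p):=\sum_{i\in A}\psi_i(p)=m\sum_{j=0}^{m-1}\pi_p(j)\,[g_p(j+1)-g_p(j)]. \tag{A.11}
$$
For $j+l\le m$, the difference $g_p(j+l)-g_p(j)$ is at least $\bar v(l)$ if $\alpha>0$, and at most $\bar v(l)$ if $\alpha<0$.

Let $\alpha>0$ and $p\in[1/3,2/3]$. For large $m$, Stirling's formula gives $\pi_p(j)\ge c/\sqrt m$ at the $k$ consecutive integers starting from $\lfloor pm\rfloor$. So $\psi_A(p)\ge c\sqrt m\,\bar v(k)$.

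For $s=k/(6m)$ we have $\Pr\{|A_s|\ge k\}\le\binom mks^k\le2^{-k}$. By Lemma 1,
$$
(1-\alpha)s^rv(A)\le f(s1_A)\le\bar v(k)+2^{-k}v(A).
$$
For $m\ge C$ this gives $\bar v(k)\ge cm^{-r/2}v(A)$, and hence $\psi_A(p)\ge cm^{-\beta}v(A)$. For $m<C$ the same bound follows from (A.11), since $\pi_p(j)\ge3^{-m}$. Integrate over $[1/3,2/3]$ and apply Part I.

Let $\alpha<0$. Split the nonnegative integers into consecutive blocks of length $k$. On each block, the increments in (A.11) sum to at most $\bar v(k)$. The maximum of $\pi_p$ on a block is at most its average plus its variation there. By unimodality, the block maxima sum to at most
$$
\frac1k+2\max_j\pi_p(j)\le\frac{C}{\sqrt{mp(1-p)}}.
$$
Thus $\int_0^1\psi_A(p)\,dp\le C\sqrt m\,\bar v(k)$.

A binomial variable with integer mean $k$ has median $k$ (Kaas and Buhrman, 1980). Hence
$$
\bar v(k)\le2f\big(\tfrac km1_A\big)\le Cm^{-r/2}v(A).
$$
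Part I completes the bound.

**Part III: lower bounds.** Let $n=2m$ and $|A|=m$.

For $\alpha>0$, apply Lemma 2 with $\theta=0$, $a=|T\cap A|/m$, and $b=|T\setminus A|/m$. Then $v(A)=1$ and $v(\mathbb N)\le C$. The marginal contribution of $i\in A$ to a set $T\not\ni i$ is at most
$$
\frac{2r}m\Big(2|a-b|+\frac2m\Big)^{r-1}.
$$
For $T=\mathbb N_p\setminus\{i\}$, the variable $m(a-b)$ has mean $-p$ and is a sum of $n-1$ independent terms, each with range of length one. Hoeffding's inequality gives $\mathbb E(|a-b|+1/m)^{r-1}\le Cm^{-\beta}$. So $\psi_A(p)\le Cm^{-\beta}$ for all $p$.

Each $i\notin A$ has $\psi_i(p)\ge v(\{i\})\ge c/m$, so the total before rescaling is at least $c$. Consequently $x(A)\le Cm^{-\beta}v(A)$.

For $\alpha<0$, apply Lemma 3 with $h=2\sqrt n$. A player $i\in A$ contributes at least $1$ whenever $-h\le a-b\le h-1$. For $T=\mathbb N_p\setminus\{i\}$, the variable $a-b$ has mean $-p$ and variance at most $n/4$. Chebyshev's inequality gives $\psi_i(p)\ge3/4$. By Part I, $x(A)\ge cn$. As $v(\mathbb N)\le Cn$, Lemma 3 gives $v(A)\le Cn^{1-\beta}$. ∎

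### SA-7. Proof of Corollary 2

For $\alpha<0$, the first claim is part of Theorem 2. For $\alpha>0$, that theorem and monotonicity give
$$
x(A)\ge c\max\{|A|^{-\beta},|A|/n\}\,v(A)\ge cn^{-\beta/(1+\beta)}v(A)=cn^{-\alpha}v(A).
$$

The sample average $\hat\Psi$ is an allocation. Player $i$'s marginal contributions lie in $[0,v(\mathbb N)]$, and in $[0,v(\{i\})]$ when $\alpha<0$. By Chernoff's bounds, with probability at least $2/3$ every $i$ satisfies
$$
\hat\Psi_i\ge\frac{\Psi_i}2-\frac{v(\mathbb N)}{2n}\quad(\alpha>0),\qquad\qquad
\hat\Psi_i\le2\Psi_i+\frac{2v(\{i\})}n\quad(\alpha<0).
$$
In the first case, the sampled allocation is at least half the exact one in every coordinate. In the second, $\hat\Psi(A)\le2\Psi(A)+2v(A)$ for all $A$. ∎

### SA-8. Proof of Theorem 3

**Part I: the output of Algorithm 1.** Suppose all estimates have the required accuracy. An admissible set has $x(A)\ge V/(2n)$, so its estimation error is at most $h\,x(A)/50$.

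Let $\alpha>0$. A move on $A$ has $\Delta(A)\ge16h\,x(A)\ge8hVw(A)/W$. It raises $\ln W$ by at most
$$
2w(A)/W\le J\Delta(A)/(2V).
$$
The increments $\Delta(A)$ of successive moves telescope to at most $V$. By induction,
$$
\max_iy_i\le\ln W\le\ln n+J/2\le J-1
$$
throughout. So all points used lie in $[p_0,3/4]^n$, and there are at most $nJ$ moves.

At termination, Lemma 1 gives, for every admissible $A$,
$$
(1-\alpha)h^rv(A)\le f(h1_A)\le\Delta(A)\le18h\,x(A).
$$
Any other nonempty $A$ has $x(A)\ge Vh^{2\beta}/2$. Hence $B(x;v)\le Ch^{-2\beta}$.

Let $\alpha<0$. Counters never exceed $J$, so again all points lie in $[p_0,3/4]^n$ and there are at most $nJ$ moves. A move has $\Delta(A)\le h\,x(A)/16$ and multiplies $W$ by at most $\exp(-x(A)/(2V))$.

We claim that $W$ never reaches zero. If it did, then $W\ge e^{-J}$ just before the last move. Summing over all moves would give
$$
\sum x(A)/V\le2(\ln n+J)+1\le3J,\qquad\text{so}\qquad\sum\Delta(A)\le3V/32.
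$$
But all counters would then equal $J$. So $\sum\Delta(A)=F(p_0+1/2)-F(p_0)\ge V/4$ by (A.10), a contradiction.

At termination, every $A\subseteq U$ satisfies
$$
h\,x(A)/50\le\Delta(A)\le f(h1_A)\le(1-\alpha)h^rv(A).
$$
Since $x(U)\ge V/2$ and $v$ is monotone, the output again has blocking factor at most $Ch^{-2\beta}$.

**Part II: the number of evaluations.** The exponent $2\beta/\nu$ equals $1+r$ if $\alpha>0$ and $2$ if $\alpha<0$. So every admissible set has $h^2|A|\le nh^{2\beta/\nu}$. Choose the least integer $J\ge2\ln n+2$ with
$$
nh^{2\beta/\nu}\le p_0(\ln Q)/14.
$$
Then $J\le C\sqrt n$ and $h^{-2\beta}\le C[(n/\ln Q)^\nu+(\ln n)^{2\beta}]$.

Draw a coalition with independent inclusion probabilities $z$. Multiply its worth by the likelihood ratio of $z+h1_A$ against $z$. The result has mean $f(z+h1_A)$ and second moment at most
$$
V^2\prod_{i\in A}\Big(1+\frac{h^2}{z_i(1-z_i)}\Big)\le V^2e^{2h^2|A|/p_0}\le V^2Q^{1/7}.
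$$
By Chebyshev's inequality, the mean of $\lceil4Q^{1/7}(200n/h)^2\rceil$ draws is within $hV/(200n)$ of its target with probability at least $3/4$.

Take the median of $\lceil Cn\rceil$ independent such means, using fresh draws in each round. A union bound over at most $2^n$ sets, including $A=\emptyset$, and $nJ+1$ rounds shows that all estimates are accurate with probability at least $2/3$. If a run violates the bounds on $y$ or $W$ from Part I, stop and output the equal split.

The number of evaluations is at most $Cn^{11/2}Q^{1/7}$, which is at most $Q$ for large $n$. For bounded $n$, use the equal split if $\alpha>0$, and shares proportional to $v(\{i\})$ if $\alpha<0$. Each has blocking factor at most $n$. This proves the upper bound.

**Part III: lower bound.** Theorem 1 supplies the term $(\ln n)^{2\beta}$. For the other term we may assume $2\ln(16Q)<n$, since otherwise it is bounded by a constant.

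Let $A$ be a uniform $m$-subset of $\mathbb N$. Hoeffding's (1963) inequality for sampling without replacement states that, for fixed $T$,
$$
\Pr\Big\{\Big|\frac{|T\cap A|}m-\frac{|T|}n\Big|>s\Big\}\le2e^{-2ms^2}. \tag{A.12}
$$
We construct games $v^A\in\mathscr G(n,\alpha)$ and a reference game $v^0$ such that $v^A(\mathbb N)=v^0(\mathbb N)$ and
$$
\Pr\{v^A(T)\ne v^0(T)\}\le1/(8Q)\quad\text{for every }T. \tag{A.13}
$$
Fix an algorithm's random choices and run it on $v^0$. Its queries and its output $x$ do not depend on $A$. By (A.13), with probability at least $7/8$ over $A$, it receives the same answers from $v^A$ and outputs the same $x$.

For $\alpha>0$, take
$$
m=\big\lceil n(2\ln(16Q)/n)^\alpha\big\rceil,\qquad\theta=m/n,\qquad h=\theta^{1/(r-1)}.
$$
Let $v^A$ be the game (2) with $a=|T\cap A|/m$ and $b=|T|/n$, so that $\theta a\le b$. Let $v^0=C_1b+C_2b^r$.

The function $\varphi$ vanishes on $[-h,h]$, so the two games agree whenever $|a-b|\le h/2$. Since $mh^2=n\theta^{1/\alpha}\ge2\ln(16Q)$, (A.12) yields (A.13).

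Moreover, $v^A(A)\ge1$ and $\mathbb E\,x(A)=\theta(C_1+C_2)$. By Markov's inequality, with probability at least $3/4$ the output on $v^A$ is $x$ and has blocking factor at least
$$
\frac1{8\theta(C_1+C_2)}\ge c\Big(\frac n{\ln Q}\Big)^\alpha.
$$

For $\alpha<0$, let $n=2m$ and $h=\sqrt{n\ln(16Q)}$. Let $v^A$ be the game (3), and let $v^0(T)=|T|+C_3u(|T|)$. The two games agree whenever $|a-b|\le h$, so (A.12) with $s=h/n$ yields (A.13).

The set $A$ and its complement have the same law, so $x(A)\ge v^0(\mathbb N)/2$ with probability at least $1/2$. By Lemma 3, with probability at least $3/8$ the output on $v^A$ has blocking factor at least
$$
c(n/h)^{2\beta}\ge c\Big(\frac n{\ln Q}\Big)^\beta.
$$

In both cases, averaging over the algorithm's random choices gives a fixed $A$ for which the stated lower bound holds with probability at least $3/8>1/3$. ∎
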